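\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ber}{Ber}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}

\begin{document}
\title{Correlation rounding beyond pairs:\\ the optimal decay of conditional cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditioning on at most $t$ coordinates of an arbitrary distribution on the hypercube reduces the average covariance to $O(t^{-1/2})$. Jain, Koehler and Risteski proved that this rate is optimal, and that it remains optimal for the distance of $k$-tuples from independence. Their obstruction, however, involves only pairs. We ask how quickly conditioning destroys the dependence that smaller subsets do not explain, as measured by the joint cumulant.

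We determine the answer up to constants at every order. The optimal rate is $t^{-3/4}$ for third cumulants and $(\log t)/t$ for cumulants of each order $k\ge4$. The upper bounds hold in Frobenius norm, for random conditioning and arbitrary bounded variables. The lower bounds hold for every conditioning set, and come from superposition codes with Poisson weights. As a consequence, correcting the product approximation by pair correlations improves its error from $t^{-1/2}$ to $t^{-3/4}$, adding triples improves it to $(\log t)/t$, and corrections of higher fixed order do not improve the rate.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be a random vector in $\{\pm1\}^n$, for instance a sample from an Ising model. The \emph{correlation rounding} theorem, also known as the \emph{pinning lemma}, provides a set $S$ of at most $t$ coordinates such that
\begin{equation}\label{eq:classical}
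\E_{i,j}\,\E_{X_S}\,|\Cov(X_i,X_j\mid X_S)|=O(t^{-1/2})
\end{equation}
\cite{Mon,BRS,RT}. More generally, the conditional law of a typical $k$-tuple is within total variation distance $O_k(t^{-1/2})$ of a product distribution \cite{YZ,MR}. Jain, Koehler and Risteski \cite{JKR} used these facts to analyze the mean-field approximation. They also showed that \eqref{eq:classical} is tight for the Sherrington--Kirkpatrick spin glass, and deduced that the bound for $k$-tuples is tight too.

The last deduction rests on the fact that a tuple containing a correlated pair is not independent. It gives no information about dependence that really involves three or more variables. The standard measure of such dependence is the \emph{joint cumulant}, or connected correlation function,
\begin{equation}\label{eq:cumulant}
\kappa(X_1,\dots,X_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{j\in B}X_j,
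\end{equation}
where $\pi$ ranges over the partitions of $[k]$. For $k=2$ this is the covariance. We write $\kappa(X_A\mid X_S)$ for the joint cumulant of $(X_i)_{i\in A}$ under the conditional law given $X_S$.

\begin{question}
How small can the average $k$-th cumulant be made by conditioning on $t$ coordinates?
\end{question}

To our knowledge this has not been asked before, and the best available bound for every $k$ is the $O_k(t^{-1/2})$ that follows from the results above. One might expect this bound to be tight at all orders, or else expect each new index to gain a power of $t$. Neither is the case. The answer is
\[
\rho_k(t):=\begin{cases}t^{-1/2},&k=2,\\ t^{-3/4},&k=3,\\ (\log t)/t,&k\ge4.\end{cases}
\]
To state the results, we use normalized norms: $\|x\|^2=\E_ix_i^2$ for $x\in\R^n$, and $\|T\|^2=\E_{i_1,\dots,i_k}T_{i_1\dots i_k}^2$ for a tensor, with indices independent and uniform in $[n]$. Inner products are normalized in the same way. Let $K_k^S$ be the tensor of $k$-th cumulants given $X_S$, and let
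\[
m^S=\E[X\mid X_S],\qquad M_k^S=\E[(X-m^S)^{\otimes k}\mid X_S].
\]

\begin{enumerate}
\item \textbf{Higher cumulants decay faster than covariances.} The improvement is achieved by the usual random conditioning.

\begin{theorem}\label{thm:upper}
Let $X$ be any random vector in $[-1,1]^n$ and let $t\ge2$ be an integer. Choose $s$ uniformly from $\{0,\dots,t-1\}$, and let $S$ be the set formed by $s$ independent uniform samples from $[n]$. For every $k\ge2$,
\[
\E_S\E_{X_S}\big[\|K_k^S\|+\|M_k^S\|\big]\le C_k\,\rho_k(t),
\]
where $C_k$ depends only on $k$.
\end{theorem}

For $n\ge k$, the average of $|\kappa(X_A\mid X_S)|$ over $k$-sets $A$ is at most $e^k\|K_k^S\|$, so it obeys the same bound up to a constant. The theorem can also be read in terms of overlaps. If $X,X'$ are conditionally independent copies given $X_S$ and $R=\langle X-m^S,X'-m^S\rangle$, then $\|M_k^S\|^2=\E[R^k\mid X_S]$. The classical argument gives $\E R^2\le1/t$, and Theorem~\ref{thm:upper} gives
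\[
\E_S\E_{X_S}\sqrt{\E[R^4\mid X_S]}=O\big((\log t)/t\big).
\]
The proof is in Section~\ref{s:upper}, which also treats Sherali--Adams pseudo-distributions.

\item \textbf{All of these rates are optimal.} This includes the logarithm, and it remains true when $S$ is chosen with full knowledge of the distribution.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there is $c_k>0$ with the following property. For all sufficiently large $t$ and $n=2t$, there is a distribution on $\{\pm1\}^n$ such that for every $S\subseteq[n]$ with $|S|\le t$,
\[
\E_{A\sim\binom{[n]}k}\E_{X_S}|\kappa(X_A\mid X_S)|\ge c_k\,\rho_k(t).
\]
The same statement holds for the central moments $\E[\prod_{i\in A}(X_i-m_i^S)\mid X_S]$.
\end{theorem}

The rate for $k=2$ is due to \cite{JKR}; the new cases are $k\ge3$. The proof is in Section~\ref{s:lower}.

\item \textbf{Sharp bounds for corrections to the product approximation.} For $X\in\{\pm1\}^n$, let $\mu_A$ be the law of $X_A$ given $X_S$. Write $m=m^S$ and $M_B=\E[\prod_{i\in B}(X_i-m_i)\mid X_S]$. Expanding $\prod_{i\in A}(1+x_iX_i)/2$ around $X=m$ gives
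\begin{equation}\label{eq:expansion}
\mu_A(x)=\sum_{B\subseteq A}M_B\prod_{i\in B}\frac{x_i}2\prod_{i\in A\setminus B}\frac{1+m_ix_i}2 .
\end{equation}
Let $\mu_A^{\le d}$ be the signed measure formed by the terms with $|B|\le d$. It is determined by the $d$-wise marginals, and $\mu_A^{\le1}$ is the product approximation.

\begin{corollary}\label{cor:closure}
Fix $k>d\ge1$. As $t\to\infty$,
\[
\sup_{n\ge k,\ X\in\{\pm1\}^n}\ \min_{|S|\le t}\ \E_{A\sim\binom{[n]}k}\E_{X_S}\sum_x|\mu_A(x)-\mu_A^{\le d}(x)|=\Theta_k\big(\rho_{d+1}(t)\big).
\]
\end{corollary}

Section~\ref{s:mrf} contains the proof and the corresponding bound for Markov random fields.
\end{enumerate}

\section{Background and related work}

\subsection{Correlation rounding and pinning}

Conditioning on random coordinates was used by Montanari \cite{Mon} in statistical inference, and by Barak, Raghavendra and Steurer \cite{BRS} and Raghavendra and Tan \cite{RT} to round convex hierarchies. Yoshida and Zhou \cite{YZ} and Manurangsi and Raghavendra \cite{MR} proved that the conditional total correlation of a typical $k$-tuple is $O_k(1/t)$; see \cite{JKR} for a corrected proof. Pinsker's inequality then bounds every cumulant by $O_k(t^{-1/2})$. Allen, O'Donnell and Zhou conjectured that \eqref{eq:classical} holds with $O(1/t)$ \cite{AO}. This is the conjecture refuted in \cite{JKR}, the work closest to ours. Smirnov \cite{Smi} has shown that it does hold for $\mathrm{MTP}_2$ distributions. Theorem~\ref{thm:upper} says that for arbitrary distributions the conjectured rate becomes correct, up to a logarithm, from order four onwards.

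Other developments include pinning in the cut metric \cite{CH}, decompositions by stochastic localization \cite{Eld}, a pinning lemma for heavy-tailed variables \cite{ABH}, and one that compares the covariance with the mean \cite{AHR}. These refine the notion of approximate independence or weaken the hypotheses. They do not address the separate rates of the higher cumulants.

\subsection{Where the exponents come from}

The usual potential function argument bounds a mean square, and mean squares do not improve with $k$. If all coordinates are copies of one sufficiently biased bit, the event $s=0$ already contributes $\Omega_k(1/t)$ to $\E\|K_k^S\|^2$. To do better we must separate rare large fluctuations from typical ones.

Here is a heuristic for the rates. Suppose that the conditional law is undecided between two alternatives whose means are at distance $\lambda$. Its $k$-th cumulants then have size $\lambda^k$, and about $\lambda^{-2}$ further pins settle the matter. Each such decision uses $\lambda^2$ of the total variance, so there are at most $\lambda^{-2}$ of them. This suggests a contribution of
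\[
\lambda^k\min\{1,(t\lambda^4)^{-1}\}.
\]
For $k<4$ the worst scale is $\lambda=t^{-1/4}$, and for $k>4$ it is $\lambda=1$. The logarithm appears because an alternative of probability $1/t$ needs $\log t$ pins to become dominant. At $k=4$ all scales contribute equally, and we must avoid losing a second logarithm when summing over them.

Our upper bound estimates a polynomial one index at a time from sampled coordinates, an idea familiar from algorithms for dense instances \cite{AKK}. Our lower bound combines sparse superposition codes \cite{JB} with Poisson weights modeled on Ruelle's form of the random energy model \cite{Rue}. The choice of weights is motivated by the invariance of such processes under random reweighting \cite{BS}. No results from coding theory or spin glass theory are needed.

\section{Technical tools}

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$.

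\subsection{The pinning martingale}

Let $i_1,i_2,\dots$ be independent uniform elements of $[n]$, independent of $X\in[-1,1]^n$. Let $\G_s$ be generated by $(i_j,X_{i_j})_{j\le s}$, and put
\[
m_s=\E[X\mid\G_s],\qquad\Delta_s=m_s-m_{s-1},\qquad\osc(s,b)=\max_{0\le j\le b}\|m_{s+j}-m_s\|.
\]
We write $M_k(s)$ and $K_k(s)$ for $M_k^S$ and $K_k^S$ with $S=\{i_1,\dots,i_s\}$. Orthogonality of increments gives $\sum_s\E\|\Delta_s\|^2\le1$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\sum_{s\ge0}\Pr[\osc(s,b)>\lambda]\le\lambda^{-2}\sum_{s\ge0}\sum_{j=1}^b\E\|\Delta_{s+j}\|^2\le b/\lambda^2 .
\end{equation}
Cauchy--Schwarz gives $\Cov(X_i,X_j)^2\le\Var(\E[X_i\mid X_j])$. Applying this given $\G_s$ and averaging over $i,j$, we recover the variance form of correlation rounding \cite{BRS}:
\begin{equation}\label{eq:variance}
\sum_{s\ge0}\E\|M_2(s)\|^2\le\sum_{s\ge0}\E\|\Delta_{s+1}\|^2\le1 .
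\end{equation}

\subsection{Martingales in Hilbert space}

We use the following Bernstein and Rosenthal inequalities.

\begin{theorem}[{\cite[Theorems 3.4 and 4.1]{Pin}}]\label{thm:pinelis}
Let $D_1,\dots,D_b$ be martingale differences in a Hilbert space with respect to a filtration $(\mathcal F_j)$. Put $D^*=\max_j\|D_1+\dots+D_j\|$ and $\sigma^2=\sum_j\E[\|D_j\|^2\mid\mathcal F_{j-1}]$.
\begin{enumerate}
\item If $\|D_j\|\le a$ for all $j$ and $\sigma^2\le v$ almost surely, then $\Pr[D^*\ge x]\le2\exp\big(-\frac{x^2}{2v+2ax/3}\big)$.
\item $\E(D^*)^4\le C\big(\E\sigma^4+\sum_j\E\|D_j\|^4\big)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

The next lemma handles the critical case $k=4$. By \eqref{eq:doob}, each value of $\lambda$ contributes at most $p$ to its left side. The lemma says that all scales together contribute only a constant factor more. We prove it in Appendix~\ref{a:scales}.

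\begin{lemma}\label{lem:scales}
There is an absolute constant $C$ such that for every integer $p\ge1$,
\[
\sum_{\lambda\in\{1,1/2,1/4,\dots\}}\lambda^4\sum_{s\ge0}\Pr[\osc(s,p/\lambda^2)>\lambda]\le Cp .
\]
\end{lemma}

\subsection{Poisson processes and concentration}

If $\Pi$ is a Poisson process with finite nonatomic intensity $\nu$, the \emph{Mecke formula} \cite[Theorem 4.1]{LP} states that for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\E F(z,\Pi)\,d\nu(z).
\end{equation}
We also use \emph{McDiarmid's inequality} \cite{McD}. If a function $\Phi$ of $N$ independent variables changes by at most $c$ when one of them is changed, then $\Pr[\Phi\le\E\Phi-x]\le\exp(-2x^2/(Nc^2))$.

\section{Decay of cumulants under conditioning: proof of Theorem~\ref{thm:upper}}\label{s:upper}

The main step shows that a form of degree $k$ in $X-m_0$ can be much larger than $\lambda^k$ only about as often as the conditional mean quickly moves by $\lambda$.

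\begin{proposition}\label{prop:tail}
Let $U$ be a tensor of order $k$ with $\|U\|\le1$. Let $0<\lambda\le1$, and let $b\ge\lambda^{-2}$ be an integer. With $C_0=(21+14\sqrt{2k})^k$,
\[
\Pr\big[|\langle U,(X-m_0)^{\otimes k}\rangle|>C_0\lambda^k\big]\le2\Pr[\osc(0,kb)>\lambda]+4ke^{-b\lambda^2}.
\]
\end{proposition}

\begin{proof}
Put $Y=X-m_0$, so that $|Y_i|\le2$. We work with tensors $Q=(Q_{j_1\dots j_r})$ whose entries lie in a finite-dimensional Hilbert space $H$, and write
\[
\|Q\|^2=\E_{j_1,\dots,j_r}\|Q_{j_1\dots j_r}\|^2,\qquad Q(Y)=\E_{j_1,\dots,j_r}Y_{j_1}\cdots Y_{j_r}Q_{j_1\dots j_r}\in H .
\]
Let $Q_i$ be the slice obtained by setting the first index to $i$. Then $Q(Y)=\E_iY_iQ_i(Y)$ and $\|Q\|^2=\E_i\|Q_i\|^2$. Let $Q^\flat$ be the tensor of order $r-1$ with entries $(Q_{ij_2\dots j_r})_{i\in[n]}\in H^n$, where $H^n$ has the normalized norm. Thus
\[
\|Q^\flat\|=\|Q\|,\qquad\|Q^\flat(Y)\|^2=\E_i\|Q_i(Y)\|^2 .
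\]

Suppose that $Q$ has order $r\ge1$ and is $\G_a$-measurable, where $a\le(k-1)b$. We use the next $b$ pins to lower its order. Define
\[
\bar Q_i=Q_i\,\one\{\|Q_i\|\le\|Q\|/\lambda\},\qquad
\hat Q=\frac1b\sum_{j=a+1}^{a+b}Y_{i_j}\bar Q_{i_j},\qquad
Q'=\hat Q\oplus\lambda Q^\flat .
\]
The tensor $Q'$ has order $r-1$, has entries in $H\oplus H^n$, and is $\G_{a+b}$-measurable. We claim:
\begin{enumerate}
\item[(a)] Given $X$ and $\G_a$, with probability at least $1-\frac1{2k}$ we have $\|Q(Y)\|\le(3+2\sqrt{2k})\|Q'(Y)\|$.
\item[(b)] $\Pr\big[\|Q'\|>7\lambda\|Q\|\text{ and }\osc(0,kb)\le\lambda\big]\le2e^{-b\lambda^2}$.
\end{enumerate}

For (a), Markov's inequality shows that at most a $\lambda^2$ fraction of the slices are discarded. By Cauchy--Schwarz,
\[
\|Q(Y)-\E_iY_i\bar Q_i(Y)\|\le2\lambda\|Q^\flat(Y)\| .
\]
Given $X$ and $\G_a$, the vector $\hat Q(Y)$ is an average of $b$ independent vectors, each with mean $\E_iY_i\bar Q_i(Y)$ and second moment at most $4\|Q^\flat(Y)\|^2$. Since $1/b\le\lambda^2$, Chebyshev's inequality puts it within $2\sqrt{2k}\,\lambda\|Q^\flat(Y)\|$ of its mean with probability at least $1-\frac1{2k}$. Both $\|\hat Q(Y)\|$ and $\lambda\|Q^\flat(Y)\|$ are at most $\|Q'(Y)\|$, so (a) follows.

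For (b), we examine the same sum in the filtration $(\G_j)$, without conditioning on $X$. For $j>a$,
\[
\E[Y_{i_j}\bar Q_{i_j}\mid\G_{j-1}]=\E_i\,(m_{j-1}-m_0)_i\,\bar Q_i .
\]
This has norm at most $\|m_{j-1}-m_0\|\,\|Q\|$, which is at most $\lambda\|Q\|$ when $\osc(0,kb)\le\lambda$. Subtracting these conditional means leaves martingale differences with norm at most $4\|Q\|/\lambda$ and conditional second moment at most $4\|Q\|^2$. Apply Theorem~\ref{thm:pinelis}(1) given $\G_a$. The sum of the $b$ differences exceeds $5\lambda b\|Q\|$ in norm with probability at most
\[
2\exp\Big(-\frac{25\lambda^2b^2}{8b+40b/3}\Big)\le2e^{-b\lambda^2}.
\]
Outside this event, $\osc(0,kb)\le\lambda$ implies $\|\hat Q\|\le6\lambda\|Q\|$, and hence $\|Q'\|\le7\lambda\|Q\|$. This proves (b).

Now start from $Q=U$ and apply the construction at times $a=0,b,\dots,(k-1)b$. The result is a tensor $Q^{(k)}$ of order zero, so $Q^{(k)}(Y)=Q^{(k)}$. By (a), for every value of $X$ we have
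\[
|\langle U,Y^{\otimes k}\rangle|\le(3+2\sqrt{2k})^k\|Q^{(k)}\|
\]
with conditional probability at least $1/2$. Therefore
\[
\Pr\big[|\langle U,Y^{\otimes k}\rangle|>C_0\lambda^k\big]\le2\Pr\big[\|Q^{(k)}\|>(7\lambda)^k\big].
\]
By (b), the last probability is at most $\Pr[\osc(0,kb)>\lambda]+2ke^{-b\lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\G_s$, the later pins form a pinning process for the conditional law of $X$. We may therefore apply Proposition~\ref{prop:tail} conditionally, with $U=M_k(s)/\|M_k(s)\|$ (or $U=0$ if $M_k(s)=0$). The variable $\xi=|\langle U,(X-m_s)^{\otimes k}\rangle|/C_0$ lies in $[0,1]$, and $\|M_k(s)\|\le C_0\E[\xi\mid\G_s]$.

Let $\lambda$ range over the powers of $1/2$ in $[t^{-1/4},1]$. Then
\[
\xi\le2^kt^{-k/4}+\sum_\lambda(2\lambda)^k\one\{\xi>\lambda^k\}.
\]
Consequently, for any integers $b_\lambda\ge\lambda^{-2}$,
\begin{equation}\label{eq:master}
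\frac1t\sum_{s<t}\E\|M_k(s)\|\lesssim t^{-k/4}+\sum_\lambda\lambda^k\Big(e^{-b_\lambda\lambda^2}+\frac1t\sum_{s\ge0}\Pr[\osc(s,kb_\lambda)>\lambda]\Big).
\end{equation}

Suppose that $k\le3$. Write $u=t\lambda^4\ge1$ and take $b_\lambda=\lambda^{-2}\lceil1+\log u\rceil$. By \eqref{eq:doob}, the term indexed by $\lambda$ is $\lesssim t^{-k/4}u^{k/4-1}(1+\log u)$. The values of $u$ form a geometric progression with ratio $16$, so the sum is $\lesssim t^{-k/4}$.

Suppose that $k\ge4$. Take $b_\lambda=\lambda^{-2}\lceil\log t\rceil$. The exponential terms in \eqref{eq:master} sum to $O(1/t)$. Since $\lambda^k\le\lambda^4$, Lemma~\ref{lem:scales} with $p=k\lceil\log t\rceil$ shows that the remaining terms sum to $\lesssim(\log t)/t$. This proves the bound on central moments.

Cumulants of order $k\ge2$ are unchanged by centering. So by \eqref{eq:cumulant}, $K_k(s)-M_k(s)$ is a fixed linear combination of tensor products, each with at least two factors $M_r(s)$ of orders $r\ge2$. The norm of a tensor product is the product of the norms. The overlap $R$ satisfies $|R|\le4$, so the identity $\|M_r(s)\|^2=\E[R^r\mid\G_s]$ gives $\|M_r(s)\|\le2^{r-2}\|M_2(s)\|\le2^r$. Hence
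\[
\|K_k(s)-M_k(s)\|\lesssim\|M_2(s)\|^2 .
\]
By \eqref{eq:variance}, the expectation of the right side, averaged over $s<t$, is at most $1/t\lesssim\rho_k(t)$.
\end{proof}

\subsection{Aside: pseudo-distributions}

The bound on the average absolute cumulant also holds for a Sherali--Adams pseudo-distribution of level $2t+2k\le n$, that is, a consistent family of laws on the subsets of that size. Choose such a subset $T$ uniformly and apply Theorem~\ref{thm:upper} to the true distribution on $T$. Given $T$ and $S$, a uniform $k$-subset $A$ of $T$ avoids $S$ with probability at least $2^{-k}$. After averaging over $T$, the law of $A$ given $S$ and $A\cap S=\emptyset$ is uniform on $\binom{[n]\setminus S}k$. Cumulants involving a pinned coordinate vanish. It follows that some $S$ with $|S|\le t$ satisfies
\[
\E_{A\sim\binom{[n]}k}\E_{X_S}|\kappa(X_A\mid X_S)|\lesssim\rho_k(t).
\]

\section{The rates are tight for superposition codes: proof of Theorem~\ref{thm:lower}}\label{s:lower}

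In this section $\kappa$ may denote either the joint cumulant or the joint central moment of order $k$. In both cases $\kappa$ is multilinear in its $k$ arguments, and it is a polynomial in the mixed moments in which each argument appears at most once. Also,
\[
\beta(p):=\kappa(\xi,\dots,\xi),\qquad\xi\sim\Ber(p),
\]
is a polynomial of the form $p+O(p^2)$. Fix $\varepsilon\in(0,e^{-3}]$, depending only on $k$, such that $\beta(p)\ge p/2$ on $[0,\varepsilon]$. We assume throughout that $t$ is large in terms of $k$.

We first build a random distribution that leaves some hidden codeword undecided sufficiently often, for each fixed $S$. We then show that an undecided codeword produces large cumulants. Finally, we mix independent copies to handle all $S$ at once.

\subsection{The construction}

Let $n=2t$, and set
\[
L=\begin{cases}\lceil\sqrt t\,\rceil,&k\le3,\\1,&k\ge4,\end{cases}\qquad
\delta=L^{-1/2},\qquad\tau=100\lceil t/L\rceil,\qquad s_0=900\log t,\qquad\eta=\frac1{8s_0}.
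\]
A \emph{uniform vector} means a uniformly random element of $\{\pm1\}^n$. An \emph{environment} $\omega$ consists of the following independent data.
\begin{itemize}
\item A uniform vector $g$, called the \emph{signature}.
\item A uniform $r\in\{0,\dots,L-1\}$, together with independent uniform vectors $W^1,\dots,W^r$.
\item Poisson processes $\Pi_1,\dots,\Pi_L$ on $[e^{-\tau},1]\times\{\pm1\}^n$, each with intensity $\frac{dw}{\tau w^2}\otimes\mathrm{Uniform}$. We call $\Pi_\ell$ a \emph{section}, and call its points $z=(w_z,a_z)$ \emph{codewords}.
\end{itemize}
The total weight $T_\ell=\sum_{z\in\Pi_\ell}w_z$ of a section has mean $1$. Given $\omega$, a sample from $\mu_\omega$ is generated as follows, using independent randomness at each step.
\begin{enumerate}
\item For each $\ell\in[L]$, choose $Z_\ell\in\Pi_\ell\cup\{*\}$ with probability proportional to its weight, where $w_*=1$. Set $V^\ell=a_{Z_\ell}$ if $Z_\ell\ne*$. Otherwise let $V^\ell$ be a fresh uniform vector.
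\item Draw fresh uniform vectors $W^{r+1},\dots,W^L$ and a bit $\zeta\sim\Ber(\varepsilon/2)$.
\item Draw independent signs $X_i$ with means
\begin{equation}\label{eq:means}
\frac{g_i}2+\frac18\sin\Big(\delta\sum_{\ell=1}^L(V_i^\ell+W_i^\ell)\Big)+\eta\zeta .
\end{equation}
\end{enumerate}
We call the $V^\ell$ and $W^\ell$ \emph{rows}. The sections create the cumulants, and the random cutoff $r$ will limit the interaction between two sections. The signature and the bit $\zeta$ are needed only in Section~\ref{ss:all}.

The means \eqref{eq:means} lie in $[-3/4,3/4]$, and changing one row changes each of them by at most $\delta/4$. For two signs with means $x$ and $y$, the KL divergence is at most the $\chi^2$ divergence $(x-y)^2/(1-y^2)$. Hence, for $|S|\le t$, changing one row changes the law of $X_S$ in step 3 by at most $t\delta^2=t/L$ in KL divergence. Suppose now that a row $V$ is independent of the collection consisting of $g$, $\zeta$, all other rows, and some further variable $\Xi$. Then the conditional mutual information satisfies
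\begin{equation}\label{eq:info}
I(V;X_S\mid\Xi)\le t/L .
\end{equation}
Indeed, by independence the left side can only increase when we condition on the whole collection, and then convexity of KL divergence applies.

\subsection{Undecided codewords}

Fix $S$ with $|S|\le t$. In this subsection probabilities are over both the environment and the sample. For $z\in\Pi_\ell$, let
\[
p_z=\Pr[Z_\ell=z\mid\omega,X_S].
\]
Let $O_\ell=\log\big(p_{Z_\ell}/(1-p_{Z_\ell})\big)$ be the posterior log-odds of the codeword actually chosen, with $O_\ell=-\infty$ if $Z_\ell=*$. The intensity was chosen to make the log-weight of this codeword roughly uniform on $[-\tau,0]$. As a result, $O_\ell$ is spread out for every size of $S$.

\begin{lemma}\label{lem:first}
For every interval $\I\subseteq[-\tau/2,-3]$, we have $\Pr[O_1\in\I]\le|\I|/\tau$ and
\[
\Pr\big[O_1\in\I,\text{ and }p_z<\tau^{-1/2}\text{ for all }z\in\Pi_1\setminus\{Z_1\}\big]\ge\frac{|\I|}{20\tau}.
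\]
\end{lemma}

\begin{proof}
Let $\omega'$ be the environment without $\Pi_1$. Let $\Pr_1$ and $\E_1$ refer to the modified experiment in which $V^1$ is always a fresh uniform vector. In that experiment $\Pi_1$ is independent of $(V^1,\omega',X)$. By \eqref{eq:mecke} and the substitution $w=e^u$, every $F\ge0$ satisfies
\begin{equation}\label{eq:palm}
\E\big[F(Z_1,\Pi_1\setminus\{Z_1\},\omega',X);\,Z_1\ne*\big]
=\frac1\tau\,\E_1\int_{-\tau}^0\frac{F((e^u,V^1),\Pi_1,\omega',X)}{1+e^u+T_1}\,du .
\end{equation}
Let $\Lambda(v)>0$ be the likelihood of the observed $X_S$ given $V^1=v$ and $\omega'$, normalized to have average $1$ over $v\in\{\pm1\}^n$. This function is determined by $(\omega',X_S)$. On the right side of \eqref{eq:palm}, the posterior log-odds of the added codeword $(e^u,V^1)$ are $u+D$, where
\[
D=\log\frac{\Lambda(V^1)}{\Sigma},\qquad\Sigma=1+\sum_{z\in\Pi_1}w_z\Lambda(a_z).
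\]
Since $D$ does not depend on $u$, the upper bound follows.

Under $\Pr_1$, the conditional density of $V^1$ given $(\omega',X_S)$, relative to the uniform law, is $\Lambda$. Thus $\E_1[1/\Lambda(V^1)]=1$, and $\E_1\log\Lambda(V^1)\le t/L$ by \eqref{eq:info}. The negative part of $\log x$ is at most $1/x$, so $\E_1(\log\Lambda(V^1))_+\le t/L+1$. Moreover, $\Sigma\ge1$ and $\E_1[\Sigma\mid V^1,\omega',X]=2$. Each of the following events therefore has $\Pr_1$-probability at most $1/10$, by Markov's inequality:
\begin{itemize}
\item $D<-3$, because $\E_1e^{-D}=2$;
\item $D>\tau/2$, because $\E_1D_+\le t/L+1\le\tau/20$;
\item $T_1>10$, because $\E_1T_1=1$;
\item some $z\in\Pi_1$ has $w_z\Lambda(a_z)\ge\tau^{-1/2}$, because the expected number of such $z$, given $\Lambda$, is at most
\[
\E_v\int_{\tau^{-1/2}/\Lambda(v)}^\infty\frac{dw}{\tau w^2}=\tau^{-1/2}\,\E_v\Lambda(v)=\tau^{-1/2}.
\]
\end{itemize}
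Suppose that none of them occurs. Then $\I-D\subseteq[-\tau,0]$, and the denominator in \eqref{eq:palm} is at most $12$. Every codeword $z$ other than the added one has posterior probability at most $w_z\Lambda(a_z)<\tau^{-1/2}$. So \eqref{eq:palm} gives the lower bound $0.6\,|\I|/(12\tau)$.
\end{proof}

When $k\le3$, Lemma~\ref{lem:first} shows that a constant number of sections are undecided in expectation. We must exclude the possibility that this is caused by rare events on which many are undecided together. We do so by applying the pinning argument to the rows.

\begin{lemma}\label{lem:second}
If $L\ge2$ and $\I$ is an interval of length $1$, then
\[
\Pr[O_1\in\I,\ O_2\in\I]\le(6+t/L^2)/\tau^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega''$ be the environment without $\Pi_1$ and $\Pi_2$. Let $\E_2$ refer to the experiment in which both $V^1$ and $V^2$ are fresh uniform vectors. Let $\Lambda(v,v')$ be the likelihood of $X_S$ given $V^1=v$, $V^2=v'$ and $\omega''$. An argument $*$ denotes the uniform average over that argument. We normalize so that $\Lambda(*,*)=1$, and set $a_*=*$. With $z$ ranging over $\Pi_1\cup\{*\}$ and $z'$ over $\Pi_2\cup\{*\}$, define
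\[
\begin{aligned}
\Lambda_{11}&=\Lambda(V^1,V^2),&\Lambda_{10}&=\sum_{z'}w_{z'}\Lambda(V^1,a_{z'}),\\
\Lambda_{01}&=\sum_zw_z\Lambda(a_z,V^2),\qquad&\Lambda_{00}&=\sum_{z,z'}w_zw_{z'}\Lambda(a_z,a_{z'}).
\end{aligned}
\]
Apply the Mecke formula in both sections, as in \eqref{eq:palm}, and bound the two denominators below by $1$. The probability in the lemma is then at most $\tau^{-2}$ times the $\E_2$-expected area of the set of $(u,u')$ satisfying
\[
u+\log\frac{\Lambda_{10}+e^{u'}\Lambda_{11}}{\Lambda_{00}+e^{u'}\Lambda_{01}}\in\I,\qquad
u'+\log\frac{\Lambda_{01}+e^{u}\Lambda_{11}}{\Lambda_{00}+e^{u}\Lambda_{10}}\in\I .
\]
The second fraction lies between $\Lambda_{01}/\Lambda_{00}$ and $\Lambda_{11}/\Lambda_{10}$. Hence $u'$ is confined to an interval of length $1+|\theta|$, where
\[
\theta=\log\frac{\Lambda_{11}\Lambda_{00}}{\Lambda_{10}\Lambda_{01}} .
\]
For each $u'$, the first condition confines $u$ to an interval of length $1$. It therefore suffices to show that $\E_2|\theta|\le5+t/L^2$.

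We compare $\theta$ with
\[
\iota=\log\frac{\Lambda(V^1,V^2)}{\Lambda(V^1,*)\Lambda(*,V^2)} .
\]
The ratios $\Lambda_{10}/\Lambda(V^1,*)$, $\Lambda_{01}/\Lambda(*,V^2)$ and $\Lambda_{00}/\Lambda(*,*)$ are all at least $1$. Averaging over $\Pi_1,\Pi_2$ shows that their means are $2$, $2$ and $4$. By Jensen's inequality, $\E_2|\theta-\iota|\le\log16<3$. Next, $\Lambda$ is the conditional density of $(V^1,V^2)$ given $(\omega'',X_S)$. It follows that $\E_2e^{-\iota}=1$ and $\E_2\iota=I(V^1;V^2\mid\omega'',X_S)$. The first identity gives $\E_2|\iota|\le\E_2\iota+2$. Altogether,
\begin{equation}\label{eq:theta}
\E_2|\theta|\le5+I(V^1;V^2\mid\omega'',X_S),
\end{equation}
where here and below information is computed in the modified experiment.

Write $W^{L+1}=V^1$, $W^{L+2}=V^2$ and $\Xi=(g,\Pi_3,\dots,\Pi_L)$. The rows $W^1,\dots,W^{L+2}$ are independent uniform vectors, independent of $\Xi$. Their joint law with $(\Xi,X)$ is invariant under permuting them, and $r$ is independent of all these variables. For $0\le j\le L$, let
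\[
h_j=I(W^{j+1};X_S\mid\Xi,W^{\le j}).
\]
By symmetry, independence and the chain rule, for $j<L$,
\begin{align*}
h_{j+1}-h_j&=I(W^{j+2};X_S,W^{j+1}\mid\Xi,W^{\le j})-I(W^{j+2};X_S\mid\Xi,W^{\le j})\\
&=I(W^{j+2};W^{j+1}\mid\Xi,W^{\le j},X_S)=I(V^1;V^2\mid\Xi,W^{\le j},X_S).
\end{align*}
Now $\omega''=(\Xi,r,W^{\le r})$. Averaging over $r$ and using \eqref{eq:info} gives
\[
I(V^1;V^2\mid\omega'',X_S)=(h_L-h_0)/L\le t/L^2 .
\]
Together with \eqref{eq:theta}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:undecided}
We have $\delta^k\,\E\max_z|\beta(p_z)|\gtrsim\rho_k(t)$. Here the maximum is over the codewords of all sections, and is zero if there are none.
\end{lemma}

\begin{proof}
Suppose that $k\le3$, so $\tau\asymp L$ and $t\le L^2$. Let $\I=[\log\varepsilon-1,\log\varepsilon]$, and let $\mathcal N$ count the $\ell$ with $O_\ell\in\I$. The sections are exchangeable, so Lemmas~\ref{lem:first} and~\ref{lem:second} give $\E\mathcal N\gtrsim1$ and $\E\mathcal N^2\lesssim1$. Thus
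\[
\Pr[\mathcal N\ge1]\ge(\E\mathcal N)^2/\E\mathcal N^2\gtrsim1 .
\]
On this event some $p_z$ lies in $[\varepsilon/6,\varepsilon]$, so $\max_z|\beta(p_z)|\ge\varepsilon/12$. Since $\delta^k\asymp t^{-k/4}$, the claim follows.

Suppose that $k\ge4$, so $L=\delta=1$ and $\tau=100t$. Let $\hat z$ be a codeword maximizing $p_z$, chosen as a function of $(\omega,X_S)$. Take $\I=[-\frac13\log\tau,\log\varepsilon]$, which has length $\gtrsim\log t$. On the event in the lower bound of Lemma~\ref{lem:first},
\[
\tau^{-1/2}<\tfrac12\tau^{-1/3}\le p_{Z_1}\le\varepsilon,
\]
and therefore $Z_1=\hat z$. Conditioning on $(\omega,X_S)$, we obtain
\[
\E\max_z|\beta(p_z)|\ge\tfrac12\E[p_{\hat z};\,p_{\hat z}\le\varepsilon]
=\tfrac12\Pr[Z_1=\hat z,\ p_{\hat z}\le\varepsilon]\ge\frac{|\I|}{40\tau}\gtrsim\frac{\log t}t .\qedhere
\]
\end{proof}

\subsection{One distribution for all conditioning sets}\label{ss:all}

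Let $N=t^5$, draw independent environments $\omega_1,\dots,\omega_N$, and set $\mu=\frac1N\sum_{j}\mu_{\omega_j}$. For $X\sim\mu$, define
\[
\Phi_S=\E_{A\sim\binom{[n]\setminus S}k}\E_{X_S}|\kappa(X_A\mid X_S)| .
\]
This is a function of the environments.

\begin{lemma}\label{lem:mean}
For every fixed $S$ with $|S|\le t$, we have $\E\Phi_S\gtrsim\rho_k(t)$.
\end{lemma}

\begin{proof}
Let $\alpha\in[N]$ be the index of the component from which $X$ is drawn. Label each codeword by its environment, section and weight; these labels are almost surely distinct. Let $H=(\alpha,\zeta,Z_1,\dots,Z_L)$, with codewords recorded by their labels. By \emph{column $i$} we mean the $i$-th coordinates of all vectors in all the environments.

Given the environments and $H$, the signs $X_i$ are independent. Write $f_i(H)$ for their means. Once the labels and the cutoffs $r$ are fixed, the function $f_i$ depends only on column $i$. Let $\mathcal E$ consist of the labels, the cutoffs, the columns in $S$, and $X_S$. The posterior law of $H$ given the environments and $X_S$ is determined by $\mathcal E$. Given $\mathcal E$, the entries of the columns outside $S$ are still independent uniform signs.

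Fix a $k$-set $A$ disjoint from $S$. By conditional independence, the mixed moments of distinct $X_i$, $i\in A$, agree with those of the $f_i(H)$. Hence
\begin{equation}\label{eq:hidden}
\kappa(X_A\mid X_S)=\kappa\big((f_i(H))_{i\in A}\big),
\end{equation}
where the right side is computed under the posterior law of $H$. This expression is multilinear in the functions $f_i$, which are independent given $\mathcal E$.

\emph{Case 1: $|S|\ge s_0$.} Let $q_z$ be the posterior probability that $H$ uses the codeword $z$. Choose a label $z$ maximizing $|\beta(q_z)|$, as a function of $\mathcal E$. For each fixed value $h$ of $H$, averaging over column $i\notin S$ gives
\[
\E[(a_z)_if_i(h)\mid\mathcal E]=\gamma\,\one\{h\text{ uses }z\},\qquad\gamma=\tfrac18\sin\delta\,(\cos\delta)^{2L-1}\gtrsim\delta .
\]
Indeed, if $h$ does not use $z$, then $f_i(h)$ does not involve $(a_z)_i$. If it does, the sum in \eqref{eq:means} consists of $(a_z)_i$ and $2L-1$ other independent uniform signs. Multiply \eqref{eq:hidden} by the sign $\prod_{i\in A}(a_z)_i$ and average over the columns in $A$. The result is $\gamma^k\beta(q_z)$, so
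\begin{equation}\label{eq:fourier}
\E\Phi_S\ge\gamma^k\,\E\max_z|\beta(q_z)| .
\end{equation}

We next show that $X_S$ identifies $\alpha$. Estimate $\alpha$ by the first index whose signature satisfies $\sum_{i\in S}g_iX_i\ge|S|/8$, or arbitrarily if there is none. For the true signature, the terms $g_iX_i$ are independent with means at least $1/4$, given everything generated before step 3. Every other signature is independent of $X$. By Hoeffding's inequality, the estimate is wrong with probability at most $Ne^{-|S|/128}\le t^{-2}$.

Let $q$ be the posterior probability of the true index. Then $\E(1-q)$ is the probability that $\alpha$ differs from a conditionally independent posterior sample. Each of these two indices differs from the estimate with probability at most $t^{-2}$, so $\E(1-q)\le2t^{-2}$.

For a codeword $z$ of $\omega_\alpha$ we have $q_z=qp_z$, with $p_z$ computed in $\mu_{\omega_\alpha}$. The pair $(\omega_\alpha,X)$ has the law studied in the previous subsection, and $\beta$ is Lipschitz on $[0,1]$. Therefore
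\[
\E\max_z|\beta(q_z)|\ge\E\max_z|\beta(p_z)|-O_k(t^{-2}).
\]
The claim now follows from \eqref{eq:fourier} and Lemma~\ref{lem:undecided}.

\emph{Case 2: $|S|<s_0$.} The average of $f_i(H)$ over column $i$ is $\eta\zeta$. By \eqref{eq:hidden},
\[
\E[\kappa(X_A\mid X_S)\mid\mathcal E]=\eta^k\beta\big(\Pr[\zeta=1\mid\mathcal E]\big).
\]
Changing $\zeta$ changes the log-likelihood of each coordinate in step 3 by at most $4\eta$. It therefore changes the log-likelihood of $X_S$ by at most $4\eta s_0=1/2$. Thus $\Pr[\zeta=1\mid\mathcal E]\in[\varepsilon/4,\varepsilon]$, and
\[
\E\Phi_S\ge\eta^k\varepsilon/8\gtrsim(\log t)^{-k}\gtrsim\rho_k(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As a function of a probability measure on $\{\pm1\}^k$, $|\kappa|$ is bounded and Lipschitz in $\ell_1$. Its homogeneous extension $\nu\mapsto\|\nu\|_1\,|\kappa(\nu/\|\nu\|_1)|$ to nonnegative measures is therefore $O_k(1)$-Lipschitz, where $\|\nu\|_1$ is the total mass. Apply this to the measures $\mu(X_A=\cdot\,,X_S=x_S)$ and sum over $x_S$. We find that $\Phi_S$ is an $O_k(1)$-Lipschitz function of $\mu$ in $\ell_1$.

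Changing one environment thus changes $\Phi_S$ by $O_k(1/N)$. By McDiarmid's inequality,
\[
\Pr[\Phi_S\le\E\Phi_S-t^{-3/2}]\le\exp(-\Omega_k(t^2)).
\]
There are at most $2^{2t}$ sets $S$, and $t^{-3/2}=o(\rho_k(t))$. By Lemma~\ref{lem:mean} and a union bound, some choice of environments has $\Phi_S\gtrsim\rho_k(t)$ for every $|S|\le t$. Finally, a uniform $k$-subset of $[2t]$ avoids $S$ with probability at least $3^{-k}$ when $t$ is large.
\end{proof}

\section{Corrected product approximations for $k$-MRFs}\label{s:mrf}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
Let $e_A=\sum_x|\mu_A(x)-\mu_A^{\le d}(x)|$. The function multiplying $M_B$ in \eqref{eq:expansion} has absolute values summing to $1$. Its sum against the test function $\prod_{i\in B'}(x_i-m_i)$ is $\one\{B=B'\}$, and this test function is bounded by $2^k$. Hence
\begin{equation}\label{eq:closure}
2^{-k}\max_{B\subseteq A,\ |B|>d}|M_B|\le e_A\le\sum_{B\subseteq A,\ |B|>d}|M_B| .
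\end{equation}
The upper bound follows from Theorem~\ref{thm:upper} at orders $d+1,\dots,k$, since the same random set $S$ serves for all of them and $\rho_j\lesssim\rho_{d+1}$ for $j>d$. For the lower bound, take $B$ to be a uniform $(d+1)$-subset of $A$, and use Theorem~\ref{thm:lower} for central moments of order $d+1$.
\end{proof}

Because Theorem~\ref{thm:upper} holds in Frobenius norm, it also applies to weighted interactions. Consider the energy $f(x)=\sum_{|A|=k}f_A(x_A)$ of a binary Markov random field of order $k$. Following \cite{JKR}, put $\|J\|_F^2=\sum_A\|f_A\|_\infty^2$.

\begin{corollary}\label{cor:mrf}
Let $X$ have any distribution on $\{\pm1\}^n$, let $1\le d<k$, and choose $S$ as in Theorem~\ref{thm:upper}. Then
\[
\E_S\E_{X_S}\Big|\E[f(X)\mid X_S]-\sum_A\sum_xf_A(x)\mu_A^{\le d}(x)\Big|\lesssim n^{k/2}\|J\|_F\,\rho_{d+1}(t).
\]
\end{corollary}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:closure}, the absolute value is at most
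\[
\|J\|_F\Big(\sum_Ae_A^2\Big)^{1/2}\lesssim n^{k/2}\|J\|_F\sum_{j=d+1}^k\|M_j^S\| .
\]
Now apply Theorem~\ref{thm:upper}.
\end{proof}

For $d=1$ this is, up to constants, the estimate behind the mean-field bound of \cite{JKR}. The case $d=2$ shows that, whatever the order of the interactions, the rounding error is an explicit linear function of the conditional covariances, up to $O_k(n^{k/2}\|J\|_F\,t^{-3/4})$.

\section{Conclusion}

We determined the optimal rate of correlation rounding for cumulants of every fixed order. There are three different rates, and the improvement with the order stops at four. Several questions remain.
\begin{enumerate}
\item The set $S$ in Theorem~\ref{thm:lower} may depend on the distribution, but not on the revealed values. Does choosing each pin adaptively improve the rates, and in particular remove the logarithm?
\item Pinning writes a distribution as a mixture of at most $2^t$ components. Can an arbitrary mixture of this size achieve rates that keep improving with $k$?
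\item Our extremal distributions are mixtures with hidden variables. Is the exponent $3/4$ attained by the Gibbs measure of an Ising model whose interaction matrix has bounded operator norm?
\end{enumerate}

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:scales}}\label{a:scales}

All implicit constants in this appendix are absolute. For each $\lambda\in\{1,1/2,1/4,\dots\}$, put $b=p/\lambda^2$ and divide the positive integers into blocks $B=\{cb+1,\dots,(c+1)b\}$, $c\ge0$. For such a block, write $\lambda_B=\lambda$ and $\osc(B)=\osc(cb,b)$. Each block at scale $\lambda/2$ is a union of four blocks at scale $\lambda$.

If $cb\le s<(c+1)b$ and $B'$ is the block following $B$, then $\osc(s,b)\le2\osc(B)+\osc(B')$. Since $\lambda^4b=p\lambda^2$, the left side of the lemma is at most
\begin{equation}\label{eq:blocks}
2p\sum_B\lambda_B^2\Pr[\osc(B)>\lambda_B/3],
\end{equation}
where the sum runs over blocks at all scales.

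Let $v_j=\E[\|\Delta_j\|^2\mid\G_{j-1}]$ and $v_B=\sum_{j\in B}v_j$. We claim that for each block, with $\lambda=\lambda_B$,
\begin{equation}\label{eq:fn}
\lambda^2\Pr[\osc(B)>\lambda/3]\lesssim\E\min\Big\{\lambda^2,\frac{v_B^2}{\lambda^2}\Big\}+\sum_{j\in B}\E\min\Big\{\lambda\|\Delta_j\|,\frac{\|\Delta_j\|^4}{\lambda^2}\Big\}.
\end{equation}
The proof is a truncation in the style of Fuk and Nagaev \cite{FN}. Write $\Delta_j=\Delta_j'+\Delta_j''$, where $\Delta_j'$ and $\Delta_j''$ are obtained from $\Delta_j\one\{\|\Delta_j\|\le\lambda\}$ and $\Delta_j\one\{\|\Delta_j\|>\lambda\}$ by subtracting their conditional means given $\G_{j-1}$. By Markov's inequality,
\[
\lambda^2\Pr\Big[\sum_{j\in B}\|\Delta_j''\|>\lambda/6\Big]\le12\sum_{j\in B}\E\big[\lambda\|\Delta_j\|;\,\|\Delta_j\|>\lambda\big].
\]
For $j\in B$, let $\chi_j$ be the indicator that $\sum_{l\in B,\,l\le j}v_l\le\lambda^2$. It is $\G_{j-1}$-measurable, so the $\chi_j\Delta_j'$ are martingale differences. Their conditional second moments sum to at most $\min\{v_B,\lambda^2\}$. Let $D^*$ be the largest norm of their partial sums. Theorem~\ref{thm:pinelis}(2) and Markov's inequality give
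\[
\lambda^2\Pr[D^*>\lambda/6]\lesssim\E\min\{\lambda^2,v_B^2/\lambda^2\}+\sum_{j\in B}\E\big[\|\Delta_j\|^4/\lambda^2;\,\|\Delta_j\|\le\lambda\big].
\]
Finally, all $\chi_j$ equal $1$ unless $v_B>\lambda^2$, and $\lambda^2\Pr[v_B>\lambda^2]\le\E\min\{\lambda^2,v_B^2/\lambda^2\}$. A union bound proves \eqref{eq:fn}.

It remains to sum \eqref{eq:fn} over all blocks. Each $j$ belongs to one block at each scale, and for $x\ge0$,
\[
\sum_\lambda\min\{\lambda x,x^4/\lambda^2\}\le\sum_{\lambda\le x}\lambda x+\sum_{\lambda>x}x^4/\lambda^2\le4x^2 .
\]
The last terms of \eqref{eq:fn} therefore sum to at most $4\sum_j\E\|\Delta_j\|^2\le4$.

For the first terms, set $y_B=v_B/\lambda_B^2$, and omit the blocks with $v_B=0$. Then
\[
\sum_B\min\{\lambda_B^2,v_B^2/\lambda_B^2\}=\sum_Bv_B\min\{y_B,1/y_B\}=\sum_jv_j\sum_{B\ni j}\min\{y_B,1/y_B\}.
\]
Along the nested blocks containing $j$, the value $y_B$ grows by a factor of at least $4$ from one scale to the next. The inner sum is thus at most $2(1+\frac14+\frac1{16}+\cdots)=\frac83$. Since $\sum_j\E v_j\le1$, the expression \eqref{eq:blocks} is $O(p)$. \qed

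\end{document}
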